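# Sharp thresholds for convergence of a modified Levenberg-Marquardt method at nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Gao proved that the iterates of their modified Levenberg-Marquardt method for complementarity problems converge if the damping matrices are bounded and some accumulation point is an isolated solution. We determine when the word "isolated" can be deleted, in terms of the exponent $p>2$ in the descent test of the method. For analytic problems, bounded multipliers and forcing terms of the order of the residual, it can be deleted if and only if $p\le 3$. For every $p>3$ and every choice of nonzero constant multipliers, we construct a nonmonotone polynomial problem in four variables on which the exact method, started anywhere in a certain open set, accumulates at all points of a circle. If only the damping matrices are assumed bounded, the word can be deleted for monotone linear problems if and only if $p<3$, and for monotone polynomial problems it cannot be deleted for any $p$.

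**Keywords:** nonsmooth equations, modified Levenberg-Marquardt method, nonisolated solutions, Łojasiewicz inequality, nonlinear complementarity problem

**MSC 2020:** 65H10, 90C33

## 1. Introduction

Reformulation as a nonsmooth equation is a standard way of solving complementarity problems. Given a continuously differentiable $f\colon\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\quad f(x)\ge0,\quad x^\top f(x)=0. \tag{1.1}$$

With Fischer's function [12]

$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b,$$

the solution set $S$ of (1.1) is the zero set of the map $H$ with components $H_i(x)=\varphi(x_i,f_i(x))$. The associated merit function is

$$\Psi(x)=\tfrac12\|H(x)\|^2=\sum_{i=1}^n\psi(x_i,f_i(x)),\qquad \psi=\tfrac12\varphi^2 .$$

De Luca, Facchinei and Kanzow [8] globalized Newton's method for $H(x)=0$ by accepting a direction $d$ only if

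$$\nabla\Psi(x)^\top d\le-\varrho\|d\|^p, \tag{1.2}$$

where $\varrho>0$ and $p>2$. Facchinei and Kanzow [10] used this test in an inexact Levenberg-Marquardt method. Du and Gao [9] replaced the scalar damping term of that method by $\operatorname{diag}(\lambda_iH_i(x))$, which may be indefinite. Assuming these matrices bounded, they proved that all accumulation points are stationary for $\Psi$. They also proved that the whole sequence converges if one accumulation point is an isolated solution [9, Theorems 3.1 and 3.2]. The value of $p>2$ plays no role in these results. The experiments in [9] use $p=3$ and constant multipliers $\lambda_i$.

For other methods, isolation is known to be unnecessary. Levenberg-Marquardt methods for smooth equations converge locally under an error bound [19]. This result has been extended to Hölder error bounds and Łojasiewicz inequalities [2], and to semidefinite damping [6]. Descent methods for analytic functions converge whenever they have an accumulation point and satisfy suitable angle and step size conditions [1]. These results do not cover the method of [9], because its damping has no sign and (1.2) allows directions that become orthogonal to the gradient. On the negative side, nonconvergent descent sequences for smooth nonanalytic functions are constructed in [1] and [5]. The examples for the BFGS and Gauss-Newton methods in [7] and [16] have nonstationary accumulation points, a failure that is excluded here by [9, Theorem 3.1].

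This paper determines how far [9, Theorem 3.2] extends to nonisolated solutions. We consider two conditions, stated precisely in Section 3:

- **(A)** The damping matrices are bounded. This is the hypothesis of [9].
- **(B)** The multipliers are bounded and the forcing terms are $O(\|H(x_k)\|)$.

The table gives the exact set of exponents $p>2$ for which every sequence that accumulates at a solution must converge.

| Class of functions $f$ | Condition | Exponents |
|---|---|---|
| real analytic | (B) | $p\le3$ |
| monotone affine | (A) | $p<3$ |
| monotone polynomial | (A) | none |

The first line is the main result. Its positive half needs no monotonicity, error bound or strict complementarity. Its negative half holds already for polynomial $f$, constant multipliers and exact linear algebra, when the method has no free choices left. Thus the exponent used in the experiments of [9] is the largest one that is safe for all analytic problems under (B). We also show that the restriction on the forcing terms in (B) cannot be omitted.

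Section 2 proves the gradient inequalities that we need. Section 3 states the method and proves the convergence results. Section 4 contains the examples that show their sharpness.

## 2. Preliminaries

Norms are Euclidean, and $A\asymp B$ means that $A/B$ lies between two positive constants. We write $\partial_BH(x)$ for the set of limits of Jacobians of $H$ at points of differentiability tending to $x$. The following facts can be found in [9], [11], [13].

**Proposition 2.1.** (I) *Every $V\in\partial_BH(x)$ has the form*

$$V=\operatorname{diag}(\xi_i-1)+\operatorname{diag}(\eta_i-1)f'(x), \tag{2.1}$$

*where, with $\tau_i=\sqrt{x_i^2+f_i(x)^2}$,*

$$\xi_i^2+\eta_i^2\le1,\qquad \tau_i\xi_i=x_i,\qquad \tau_i\eta_i=f_i(x). \tag{2.2}$$

(II) *The functions $\psi$ and $\Psi$ are continuously differentiable, and $\nabla\Psi(x)=V^\top H(x)$ for all $V\in\partial_BH(x)$.*

(III) *The partial derivatives of $\psi$ satisfy $\psi_a\psi_b\ge0$, with equality only where $\varphi=0$.*

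For $a>0$ we have

$$\varphi(a,b)=-b+\frac{b^2}{\sqrt{a^2+b^2}+a},\qquad \psi(a,b)=\tfrac12b^2+b^3R(a,b), \tag{2.3}$$

where $R$ is smooth on the half-plane $a>0$.

**Definition 2.1.** Let $x^\star\in S$ and $1\le q<2$. Property $(\mathrm L_q)$ holds at $x^\star$ if there is $c>0$ such that

$$\|\nabla\Psi(x)\|\ge c\|H(x)\|^q$$

for all $x$ near $x^\star$. Property $(\mathrm C_q)$ holds at $x^\star$ if there are $c,\kappa>0$ such that

$$\|V^\top w\|\ge c\|H(x)\|^q\quad\text{whenever}\quad\|w-H(x)\|\le\kappa\|H(x)\|, \tag{2.4}$$

for all $x$ near $x^\star$ and all $V\in\partial_BH(x)$.

Property $(\mathrm L_q)$ is the Łojasiewicz gradient inequality for $\Psi$ with exponent $q/2$; see [4]. It is the case $w=H(x)$ of $(\mathrm C_q)$. The stronger property is useful because it can be applied to the linearized residual $w=H(x)+Vd$. Both properties are preserved when $q$ increases.

We use two standard facts about subanalytic sets [3], [14]. First, bounded semianalytic sets are subanalytic, and projections and differences of bounded subanalytic sets are subanalytic. Second, if $z^0$ lies in the closure of a subanalytic set $\Sigma$, there is an arc $z(t)$, analytic near $t=0$, with $z(0)=z^0$ and $z(t)\in\Sigma$ for small $t>0$. The next proof adapts a known proof of the gradient inequality, in which the gradient norm is minimized over each level set; see [15].

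**Proposition 2.2.** *If $f$ is real analytic near $x^\star\in S$, then $(\mathrm C_q)$ holds at $x^\star$ for some $q<2$.*

*Proof.* Let $X$ be a closed ball centred at $x^\star$ such that $f$ is analytic near $X$. We may assume that $H\not\equiv0$ on $X$. Regard $H=\tau-x-f(x)$ and the matrix $V$ in (2.1) as analytic functions of $z=(x,\tau,\xi,\eta,w)\in\mathbb R^{5n}$. Let $K$ be the set defined by (2.2) and

$$x\in X,\qquad \tau_i\ge0,\qquad \tau_i^2=x_i^2+f_i(x)^2,\qquad 4\|w-H\|^2\le\|H\|^2 .$$

It is compact and semianalytic, and $\|H\|$ takes all small positive values on it. For each positive value $h$ of $\|H\|$, put

$$\omega(h)=\min\{\|V^\top w\|\colon z\in K,\ \|H\|=h\}.$$

Let $\Sigma$ be the set of all minimizers. It is obtained from $K\cap\{H\ne0\}$ by removing the points for which another point of $K$ has the same $\|H\|$ and a smaller $\|V^\top w\|$. Hence $\Sigma$ is subanalytic. By compactness, its closure contains a point $z^0$ at which $H=0$.

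Choose an analytic arc $z(t)$ from $z^0$ into $\Sigma$. Along it, $H=t^lH_0+O(t^{l+1})$ for some integer $l\ge1$ and some $H_0\ne0$. Therefore

$$t\dot H=lH+o(\|H\|),\qquad t\asymp\|H\|^{1/l}\qquad(t\downarrow0).$$

For small $t>0$ we have $\dot\tau_i=\xi_i\dot x_i+\eta_i\dot f_i$. If $\tau_i\not\equiv0$, this follows by differentiating $\tau_i^2=x_i^2+f_i^2$ and using (2.2). If $\tau_i\equiv0$, then $x_i\equiv f_i\equiv0$ along the arc, and both sides vanish. Consequently $\dot H=V\dot x$.

On $K$ we have $w^\top H\ge\frac12\|H\|^2$ and $\|w\|\le\frac32\|H\|$. Thus, for small $t>0$,

$$t\,\|V^\top w\|\,\|\dot x\|\ge t\,w^\top\dot H\ge\tfrac14\|H\|^2 .$$

Since $\dot x$ is bounded and the arc lies in $\Sigma$, it follows that $\omega(h)\ge ch^{2-1/l}$ for all small $h>0$. This gives (2.4) with $\kappa=\frac12$ and $q=2-1/l$. □

Recall that $f$ is monotone if $(x-y)^\top(f(x)-f(y))\ge0$ for all $x,y$. In this case $v^\top f'(x)v\ge0$ for all $x$ and $v$.

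**Proposition 2.3.** *Let $f$ be monotone, let $x^\star\in S$, and suppose that*

$$\operatorname{dist}(x,S)\le C\|H(x)\|\quad\text{for all $x$ near $x^\star$}. \tag{2.5}$$

*Then $(\mathrm L_1)$ holds at $x^\star$. The error bound (2.5) always holds if $f$ is affine.*

*Proof.* If $(\mathrm L_1)$ fails, there is a sequence of points $x\to x^\star$ with $h=\|H(x)\|>0$ and $\nabla\Psi(x)=o(h)$. We suppress its index. Let $\bar x$ be a solution nearest to $x$, and put $z_i=(x_i,f_i(x))$ and $\bar z_i=(\bar x_i,f_i(\bar x))$. Then $x-\bar x$ and $z_i-\bar z_i$ are $O(h)$.

We have $\nabla\Psi(x)=u+f'(x)^\top v$, where $(u_i,v_i)=\nabla\psi(z_i)=O(|H_i(x)|)$. Monotonicity gives $\sum_iu_iv_i\le v^\top\nabla\Psi(x)=o(h^2)$. By Proposition 2.1(III), each $u_iv_i$ is therefore $o(h^2)$. Continuity of $f'$ gives

$$\sum_i\nabla\psi(z_i)^\top(z_i-\bar z_i)=\nabla\Psi(x)^\top(x-\bar x)+o(h^2)=o(h^2). \tag{2.6}$$

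After passing to a subsequence, each index $i$ falls into one of two cases.

If $z_i/h$ converges to some $z$, homogeneity gives $\psi_a(z)\psi_b(z)=0$. Then $\varphi(z)=0$, so $H_i(x)=o(h)$.

If $\|z_i\|/h\to\infty$, we use the bound $\|\nabla^2\varphi(z)\|\le1/\|z\|$ and $\varphi(\bar z_i)=0$. Taylor's formula gives $\nabla\varphi(z_i)^\top(z_i-\bar z_i)=H_i(x)+o(h)$.

In both cases the $i$th term on the left of (2.6) equals $H_i(x)^2+o(h^2)$. Summing gives $h^2=o(h^2)$, a contradiction.

For affine $f$, the map $x\mapsto\min(x,f(x))$ is piecewise affine, so its inverse is locally upper Lipschitz at $0$ by [17]. The inequality $|\varphi(a,b)|\ge(2-\sqrt2)|\min(a,b)|$ of [18] then yields (2.5). □

## 3. The modified Levenberg-Marquardt method and its convergence

The following is Method (I) of [9], with stopping tolerance zero.

**Modified Levenberg-Marquardt Method**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\varrho>0$, $p>2$, $\beta\in(0,\frac12)$ and $\bar\alpha\in(0,1)$. Set $k=0$.

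*Step 1.* If $\Psi(x_k)=0$, stop.

*Step 2.* Choose $V_k\in\partial_BH(x_k)$ and nonzero real multipliers $\lambda_i^{(k)}$, and put $D_k=\operatorname{diag}(\lambda_i^{(k)}H_i(x_k))$. For a forcing term $\alpha_k\in(0,\bar\alpha]$, find $d_k$ such that

$$(V_k^\top V_k+D_k)d_k=-\nabla\Psi(x_k)+r_k,\qquad\|r_k\|\le\alpha_k\|\nabla\Psi(x_k)\|. \tag{3.1}$$

If $d_k$ violates (1.2) at $x_k$, replace it by $-\nabla\Psi(x_k)$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x_k+td_k)\le\Psi(x_k)+\beta t\nabla\Psi(x_k)^\top d_k. \tag{3.2}$$

Set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one, and return to Step 1.

An infinite sequence generated in this way is called a *run*. It is *exact* if $r_k=0$ for all $k$. The conditions of the introduction require that, for some constant $M$ and all $k$ and $i$,

$$\|D_k\|\le M, \tag{A}$$

$$|\lambda_i^{(k)}|\le M\quad\text{and}\quad\|r_k\|\le M\|H(x_k)\|\,\|\nabla\Psi(x_k)\|. \tag{B}$$

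Since $\|H(x_k)\|$ is nonincreasing, (B) implies (A).

The first lemma is the usual Łojasiewicz length argument, as in [1].

**Lemma 3.1.** *Let $x^\star\in S$ be an accumulation point of a run. Suppose that there are $c>0$, $\nu\in(0,2)$ and a ball $X$ centred at $x^\star$ such that*

$$-\nabla\Psi(x_k)^\top d_k\ge c\|H(x_k)\|^\nu\|d_k\|\quad\text{whenever }x_k\in X. \tag{3.3}$$

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^\star$.*

*Proof.* The numbers $h_k=\|H(x_k)\|$ decrease to zero. For $x_k\in X$, concavity of $t\mapsto t^{1-\nu/2}$, together with (3.2) and (3.3), gives

$$h_k^{2-\nu}-h_{k+1}^{2-\nu}\ge(2-\nu)h_k^{-\nu}\bigl(\Psi(x_k)-\Psi(x_{k+1})\bigr)\ge c'\|x_{k+1}-x_k\|,$$

where $c'=(2-\nu)\beta c$. Choose $j$ such that $\|x_j-x^\star\|+h_j^{2-\nu}/c'$ is smaller than the radius of $X$. By summation and induction, all later iterates lie in $X$, and the remaining length is at most $h_j^{2-\nu}/c'$. □

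**Theorem 3.1.** *Let $x^\star\in S$ be an accumulation point of a run. The run has finite length and converges to $x^\star$ in each of the following cases.*

(i) *Condition* (A) *holds, $(\mathrm L_q)$ holds at $x^\star$ with $1\le q<2$, and $p<1+2/q$.*

(ii) *Condition* (B) *holds, $(\mathrm C_q)$ holds at $x^\star$ with $\frac32\le q<2$, and $p<1+2/(q-1)$.*

*Proof.* We verify (3.3) on a small ball, on which the matrices $V_k$ are bounded and $\|H\|\le1$. Drop the index $k$, and write $h=\|H\|$, $g=\nabla\Psi$ and $\delta=-g^\top d$.

If $d=-g$, then $\delta\ge ch^q\|d\|$ by $(\mathrm L_q)$. It remains to treat directions that satisfy (3.1) and (1.2).

(i) By (3.1) and (A), we have $(1-\bar\alpha)\|g\|\le C\|d\|$. Hence

$$\delta\ge\varrho\|d\|^p\ge c'h^{q(p-1)}\|d\|,$$

and (3.3) holds with $\nu=q(p-1)<2$.

(ii) Now $\|D\|\le Ch$ and $\|r\|\le Ch^2$. Equation (3.1) implies

$$V^\top(H+Vd)=r-Dd,\qquad \delta=\|Vd\|^2+d^\top Dd-r^\top d. \tag{3.4}$$

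Let $c$ and $\kappa$ be as in (2.4). Fix $\epsilon\in(0,1)$ with $C\epsilon\le c/2$ and $C\epsilon\le\kappa^2/4$.

If $\|d\|\ge\epsilon h^{q-1}$, then (1.2) gives

$$\delta\ge\varrho\,\epsilon^{p-1}h^{(q-1)(p-1)}\|d\|. \tag{3.5}$$

Suppose instead that $\|d\|<\epsilon h^{q-1}$. For small $h$, the first identity in (3.4) yields

$$\|V^\top(H+Vd)\|\le Ch^2+C\epsilon h^q<ch^q .$$

By (2.4), this forces $\|Vd\|>\kappa h$. Since $q\ge\frac32$, we also have $\|d\|\le\epsilon h^{1/2}$. The second identity in (3.4) now gives

$$\delta\ge\kappa^2h^2-C\epsilon^2h^2-C\epsilon h^{5/2}\ge\tfrac12\kappa^2h^2\ge\tfrac12\kappa^2h^{3/2}\|d\|.$$

Thus (3.3) holds with $\nu=\max\{q,(q-1)(p-1)\}<2$. □

**Theorem 3.2.** *Let $2<p\le3$, and let a run satisfy* (B). *If it has an accumulation point $x^\star\in S$ near which $f$ is real analytic, then it converges to $x^\star$.*

*Proof.* By Proposition 2.2, $(\mathrm C_q)$ holds for some $q\in[\frac32,2)$. For such $q$ we have $1+2/(q-1)>3$, so Theorem 3.1(ii) applies. □

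**Theorem 3.3.** *Let $2<p<3$, let $f$ be monotone, and let a run satisfy* (A). *If it has an accumulation point $x^\star\in S$ at which (2.5) holds, then it converges to $x^\star$. For affine $f$, assumption (2.5) is automatic.*

*Proof.* Combine Proposition 2.3 and Theorem 3.1(i) with $q=1$. □

**Remark 3.1.** For monotone $f$, every stationary point of $\Psi$ solves the NCP [13]. By [9, Theorem 3.1], every accumulation point of a run satisfying (A) then belongs to $S$. In particular, if $f$ is monotone and analytic and $p\le3$, every bounded run satisfying (B) converges to a solution.

**Remark 3.2.** The restriction on $p$ in Theorem 3.2 comes from the form of the damping. Suppose that $D_k$ is replaced by the classical term $\|H(x_k)\|I$, and that the residual bound in (B) is kept. When $\|d\|\ge\epsilon h^{q-1}$ and $h$ is small, (3.4) gives

$$\delta\ge h\|d\|^2-Ch^2\|d\|\ge\tfrac12\epsilon h^q\|d\|.$$

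This replaces (3.5), and the conclusion of Theorem 3.2 follows for every $p>2$.

## 4. Examples

Throughout this section, $\varrho>0$, $\beta\in(0,\frac12)$ and $\bar\alpha\in(0,1)$ are arbitrary. All iterates are strictly positive. Hence $H$ is differentiable at each of them, and $V_k=H'(x_k)$.

The first example uses indefinite damping to produce a rotation, much as gradient descent-ascent does on a bilinear function.

**Example 4.1.** Fix nonzero numbers $\lambda_1,\dots,\lambda_4$ and an integer $m\ge4$. For $x\in\mathbb R^4$ put

$$u=(x_1-2,x_2-2)^\top,\quad v=(x_3-2,x_4-2)^\top,\quad P=\|u\|^2,\quad Q=\|v\|^2,\quad s=u^\top v,$$

and define the polynomial map

$$f(x)=s^m\Bigl(-\frac Q{\lambda_1},\,-\frac Q{\lambda_2},\,\frac{P+s}{\lambda_3},\,\frac{P+s}{\lambda_4}\Bigr)^{\!\top}.$$

Every $x>0$ with $s=0$ is a strictly complementary solution. The solution set is not convex, so $f$ is not monotone.

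**Theorem 4.1.** *In Example 4.1, let $p>3+2/(m-1)$, and apply the method with $\lambda_i^{(k)}=\lambda_i$ and $r_k=0$. There is $\sigma>0$ such that the following holds for every $x_0$ in the open set*

$$\tfrac34<P<\tfrac32,\qquad\tfrac34<Q<\tfrac32,\qquad0<s<\sigma .$$

*All systems (3.1) are nonsingular, all their solutions pass the test (1.2), and $t_k=1$ for all $k$. The run is bounded, and its set of accumulation points is a circle of strictly complementary solutions.*

*Proof.* We first analyze one iteration from a point with $\frac12\le P,Q\le2$ and small $s>0$. All estimates are uniform on this region, where $x_i\ge2-\sqrt2$. Put

$$J=\operatorname{diag}(Q,Q,-P-s,-P-s),\qquad N=\frac12\sum_{i=1}^4\frac{J_{ii}^2}{\lambda_i^2}.$$

The matrix $J^{-1}$ is bounded, and $N\asymp1$ is a polynomial in $P,Q,s$. By (2.3),

$$D=s^mJ+O(s^{2m}),\qquad V=O(s^{m-1}),\qquad\Psi=s^{2m}N+s^{3m}R_1(x), \tag{4.1}$$

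with $R_1$ smooth. Put $y=\nabla N/(2mN)$. Since $m\ge4$,

$$V^\top V+D=s^m\bigl(J+O(s^2)\bigr),\qquad\nabla\Psi=2mNs^{2m-1}\bigl(\nabla s+sy+O(s^2)\bigr).$$

Thus (3.1) has the unique solution

$$d=-\ell J^{-1}\bigl(\nabla s+sy+O(s^2)\bigr),\qquad\ell=2mNs^{m-1}. \tag{4.2}$$

We have $\nabla s=(v,u)$, $\nabla P=(2u,0)$ and $\nabla Q=(0,2v)$. Hence $\|d\|\asymp\ell$, and

$$\nabla s^\top J^{-1}\nabla s=\frac s{P+s},\qquad\nabla s^\top J^{-1}\nabla P=\frac{2s}Q,\qquad\nabla s^\top J^{-1}\nabla Q=-\frac{2s}{P+s}.$$

The vector $y$ is a combination of $\nabla s,\nabla P,\nabla Q$ with bounded coefficients, so $\nabla s^\top J^{-1}y=O(s)$. It follows from (4.2) that

$$\nabla s^\top d=-\ell s\bigl(P^{-1}+O(s)\bigr),\qquad\nabla P^\top d=O(\ell s),\qquad\nabla Q^\top d=O(\ell s). \tag{4.3}$$

The functions $s,P,Q$ are quadratic, and $\|d\|^2=O(\ell s^3)$. Their values at $x+d$ therefore satisfy

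$$s^+-s=-\ell s\bigl(P^{-1}+O(s)\bigr),\qquad P^+-P=O(\ell s),\qquad Q^+-Q=O(\ell s). \tag{4.4}$$

In particular, both $\nabla N^\top d$ and $N^+-N$ are $O(\ell s)$. Inserting (4.3) and (4.4) into the formula for $\Psi$ in (4.1), we find that both $\nabla\Psi^\top d$ and $\Psi(x+d)-\Psi(x)$ have the form

$$-2mNs^{2m}\ell\bigl(P^{-1}+O(s)\bigr).$$

So (3.2) holds with $t=1$ for small $s$. Moreover,

$$-\nabla\Psi^\top d\asymp s^{3m-1},\qquad\|d\|^p\asymp s^{p(m-1)}.$$

The assumption on $p$ says that $p(m-1)>3m-1$. Hence (1.2) also holds for small $s$, and the next iterate is $x+d$.

By (4.4), there is a constant $C$ such that, for small $s$,

$$0<s^+<s,\qquad|P^+-P|+|Q^+-Q|\le C(s-s^+).$$

Choose $\sigma$ so small that all the above conclusions hold for $s<\sigma$ and that $C\sigma<\frac14$. By induction, the run stays in the region considered. The sequences $P_k$ and $Q_k$ have bounded variation, so they converge to positive limits $P_\infty$ and $Q_\infty$. Since $s_k-s_{k+1}\asymp s_k^m$, we have $s_k\to0$ and $\ell_k\to0$. Since $\log(s_k/s_{k+1})\asymp\ell_k$, we also have

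$$\sum_k\ell_k=\infty. \tag{4.5}$$

Finally, $\det(u,v)^2=PQ-s^2$ is bounded away from zero. For small $\sigma$ the steps are short, so $\det(u_k,v_k)$ has a constant sign. By (4.2),

$$\det(u,u^+-u)=-\ell\bigl(\det(u,v)/Q+O(s)\bigr).$$

Thus the polar angle of $u_k$ changes monotonically, with increments of size $\asymp\ell_k$. By (4.5) it is unbounded, and its increments tend to zero. The accumulation points are therefore exactly the points with

$$\|u\|^2=P_\infty,\qquad\|v\|^2=Q_\infty,\qquad u^\top v=0$$

and the given sign of $\det(u,v)$. They form a circle of strictly complementary solutions. □

Every $p>3$ is covered by taking $m$ large, and these runs satisfy (B). Theorems 3.2 and 4.1 thus prove the first line of the table.

When the multipliers may vary, two variables and a monotone function suffice, and the bounds of Theorem 3.1 are attained exactly.

**Example 4.2.** For a real number $m\ge1$ and $x\in\mathbb R^2$, put

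$$s=x_1+x_2-2,\qquad e=(1,1)^\top,\qquad f(x)=\operatorname{sgn}(s)|s|^me .$$

This map is continuously differentiable. It is monotone, being the gradient of the convex function $|s|^{m+1}/(m+1)$. It is affine for $m=1$ and polynomial for odd integers $m$. The solution set is the segment $S=\{x\ge0\colon x_1+x_2=2\}$.

**Theorem 4.2.** *In Example 4.2, property $(\mathrm C_q)$ with $q=2-1/m$ holds at every relative interior point of $S$. Moreover:*

(i) *If $p\ge1+2/q$, there is an exact run satisfying* (A) *whose set of accumulation points is $S$.*

(ii) *If $m\ge2$ and $p\ge1+2/(q-1)$, there is an exact run satisfying* (B) *whose set of accumulation points is $S$.*

*Proof.* Use the coordinates $s$ and $\zeta=(x_1-x_2)/2$. The following estimates hold as $s\to0$, uniformly for $\zeta$ in compact subsets of $(-1,1)$. By (2.3),

$$H=-\operatorname{sgn}(s)|s|^me+O(|s|^{2m}),\qquad V=-m|s|^{m-1}ee^\top+O(|s|^{2m-1}). \tag{4.6}$$

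If $\|w-H\|\le\frac12\|H\|$ and $s\neq0$, then $|e^\top w|\asymp\|w\|\asymp|s|^m$. Hence $\|V^\top w\|\asymp|s|^{2m-1}\asymp\|H\|^q$, which proves $(\mathrm C_q)$.

From now on $s>0$. Formula (2.3) also gives

$$\partial_s\Psi=2ms^{2m-1}(1+o(1)),\qquad\partial_\zeta\Psi=O(s^{3m}). \tag{4.7}$$

Put $b=2m-1$ in case (i) and $b=m-1$ in case (ii). In both cases $b\ge1$, and the assumption on $p$ reads $b(p-1)\ge2m$. Fix $\epsilon>0$ with $\varrho2^p\epsilon^{p-1}\le1$. For either sign, set

$$\ell=\epsilon s^b,\qquad d=\pm\ell\,(1,-1)^\top-\tfrac12s\ell\,e .$$

The point $x+d$ has coordinates

$$\zeta^+=\zeta\pm\ell,\qquad s^+=s(1-\ell). \tag{4.8}$$

By (4.7), uniformly in $t\in[0,1]$,

$$\nabla\Psi(x+td)^\top d=-2ms^{2m}\ell\,(1+o(1)).$$

Also, $\varrho\|d\|^p\le\varrho(2\ell)^p\le s^{2m}\ell$. Thus, for small $s$, the direction $d$ passes (1.2), and (3.2) holds with $t=1$.

Next we choose multipliers that produce $d$. By (4.6) and $e^\top d=-s\ell$, we have $Vd=O(s^m\ell)$. Hence $V^\top(H+Vd)=2ms^{2m-1}(e+o(1))$. Define

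$$\lambda_i=-\frac{(V^\top(H+Vd))_i}{H_id_i}=\pm(-1)^{i-1}\frac{2m}\epsilon\,s^{m-1-b}(1+o(1)),\qquad i=1,2. \tag{4.9}$$

These numbers are nonzero, and $d$ solves (3.1) with $r=0$. In case (i) we get $|\lambda_iH_i|\to2m/\epsilon$, and in case (ii) we get $|\lambda_i|\to2m/\epsilon$.

The solution $d$ is unique. Indeed, $V^\top V+D$ is a nonzero multiple of $\operatorname{diag}(1,-1)+\theta ee^\top+o(1)$ with $\theta=O(s^{b-1})$ bounded, and the determinant of this matrix tends to $-1$.

It remains to choose the signs. For $j\ge2$ let $I_j=[-1+1/j,\,1-1/j]$. Choose a decreasing sequence $\sigma_j>0$ such that the following hold whenever $\zeta\in I_{j+1}$ and $0<s\le\sigma_j$: both signs give an iteration of the method, the factors $1+o(1)$ in (4.9) lie in $[\frac12,2]$, and $\ell\le1/j-1/(j+1)$.

Start at $\zeta=0$, $s=\sigma_2$. The recursion for $s$ in (4.8) does not depend on the signs. It gives $s_k\downarrow0$, and therefore $\ell_k\to0$ and $\sum_k\ell_k=\infty$.

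In stage $j=2,3,\dots$, increase $\zeta$ until it passes the right end of $I_j$, and then decrease it until it passes the left end. Repeat this until $s\le\sigma_{j+1}$, and then begin the next stage. Each stage is finite and keeps $\zeta$ in $I_{j+1}$. The resulting run satisfies (A) in case (i) and (B) in case (ii). It crosses every $I_j$ with steps tending to zero, so its set of accumulation points is $S$. □

**Remark 4.1.** As $m$ varies, $q=2-1/m$ takes every value in $[1,2)$, and $m\ge2$ corresponds to $q\ge\frac32$. So neither inequality for $p$ in Theorem 3.1 can be weakened, for any of the stated values of $q$.

With $m=1$, part (i) gives a monotone linear problem on which convergence fails for every $p\ge3$. Together with Theorem 3.3, this proves the second line of the table. With $m$ odd, part (i) applies whenever $p\ge2+1/(2m-1)$, which proves the third line.

The last example shows that constant multipliers do not suffice for Theorem 3.2 if the forcing terms are merely small.

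**Example 4.3.** Let $2<p\le3$. Choose an odd integer $m\ge3$ with $p>2+1/(m-1)$, and a number $L\ge4/\bar\alpha$ with $\frac12-L^{-2}>\beta$. For $x\in\mathbb R^3$ put

$$s=x_1+x_2-2,\qquad y=x_3-1,\qquad f(x)=(s^m,\,s^m,\,Ly)^\top .$$

This is a monotone polynomial map, and $S$ is the segment $\{x\ge0\colon s=y=0\}$.

**Theorem 4.3.** *In Example 4.3, for any nonzero constant multipliers, there is a run with $\alpha_k\equiv\bar\alpha$ whose set of accumulation points is $S$.*

*Proof.* Put $\zeta=(x_1-x_2)/2$, $\gamma=2ms^{2m-1}$ and $\ell=s^{2m-2}$. We consider points with $y=O(\gamma)$ as $s\downarrow0$, with $\zeta$ in a compact subset of $(-1,1)$.

The merit function is that of Example 4.2 plus a smooth function of $y$ of the form $\frac12L^2y^2+O(y^3)$. Thus (4.7) remains valid, and

$$\nabla\Psi=(\gamma,\gamma,L^2y)^\top+o(\gamma).$$

The matrix $V^\top V+D$ is block diagonal. Since $m\ge3$, its blocks are $-s^m(\operatorname{diag}(\lambda_1,\lambda_2)+o(1))$ and $L^2+o(1)$. We describe two consecutive iterations, starting from a point with $y=\gamma/L^3$.

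In the first iteration, solve (3.1) exactly. The solution has $\|d\|\asymp s^{m-1}$. Since $p\le3$, we have $\|\nabla\Psi\|=o(\|d\|^{p-1})$, so (1.2) fails and the method uses $-\nabla\Psi$. A unit step in this direction gives

$$s^+=s-2\gamma(1+o(1)),\qquad\zeta^+=\zeta+O(s^{3m}),\qquad y^+=(1-L^2+o(1))\,\gamma/L^3 .$$

It changes $\Psi$ by $-(\frac32+L^{-2}+o(1))\gamma^2$, while $\|\nabla\Psi\|^2=(2+L^{-2}+o(1))\gamma^2$. Hence the unit step is accepted.

In the second iteration, evaluate all quantities at the new point. This changes $\gamma$ and $\ell$ only by factors $1+o(1)$. For either sign, take

$$d=\bigl(\pm\ell,\ \mp\ell,\ \gamma/L^3-y\bigr)^\top .$$

Its third component is $(1+o(1))\gamma/L$. Since $s^m\ell=o(\gamma)$, its residual in (3.1) is

$$r=(\gamma,\gamma,\gamma/L)^\top+o(\gamma).$$

Thus $\|r\|\le2\gamma$, while $\|\nabla\Psi\|\ge L\gamma/2$. By the choice of $L$, (3.1) holds with $\alpha_k=\bar\alpha$.

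The step leaves $s$ unchanged, and $s^{3m}\ell=o(\gamma^2)$. Therefore

$$\nabla\Psi^\top d=-(1-L^{-2}+o(1))\gamma^2,\qquad\Psi(x+d)-\Psi(x)=-(\tfrac12-L^{-2}+o(1))\gamma^2 .$$

By the choice of $m$, we have $\|d\|^p=O(s^{p(2m-2)})=o(\gamma^2)$, so (1.2) holds. By the choice of $L$, the unit step is accepted. The new point again satisfies $y=\gamma/L^3$.

The pair of iterations changes $s$ by $-4ms\ell(1+o(1))$ and $\zeta$ by $\pm\ell(1+o(1))$, and the sign is free. Repeating such pairs gives $s\to0$, $y\to0$ and $\sum\ell=\infty$. Choose the signs in stages as in the proof of Theorem 4.2, with the $\sigma_j$ small enough for the present estimates. The set of accumulation points is then $S$. □

## Conclusion

The exponent in the descent test has no effect on the convergence theorems of [9], but it decides whether their isolation hypothesis can be removed. For analytic problems under (B), the hypothesis can be removed exactly when $p\le3$. Under the original condition (A), it can be removed for monotone linear problems exactly when $p<3$. Theorems 4.1, 4.2(i) and 4.3 show that none of the three restrictions in Theorem 3.2, on the exponent, the multipliers and the forcing terms, can be omitted, even for polynomial problems.

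One case is not settled here. The exact run with constant multipliers in Example 4.1 uses a nonmonotone function, whereas the exact runs in the monotone Example 4.2 use varying multipliers. We do not know whether a bounded exact run with constant multipliers and $p>3$ can fail to converge on a monotone analytic problem.
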